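# A Short Proof of the Power Bound for the Sliced Wasserstein Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Schreuder showed that the permutation test based on the sliced Wasserstein (SW) distance detects bounded-support alternatives at separation $(L\wedge n)^{-1/2}$, where $n$ is the smaller sample size and $L$ is the number of projections. We give a short proof that never estimates the critical value. Instead, a single Chernoff bound compares the observed statistic with one permuted copy. The only results quoted are Hoeffding's lemma, Kantorovich duality and the formula for $\mathrm W_1$ on the line. The same estimates improve the explicit constants of the original proof and show that $\sqrt n$ projections suffice for the minimax rate.

## 1 INTRODUCTION

Deciding whether a simulator or a generative model reproduces real data is an instance of two-sample testing. Given samples from two distributions $\mu$ and $\nu$, one must choose between
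$$\mathcal H_0:\mu=\nu\qquad\text{and}\qquad\mathcal H_1:\mu\ne\nu .$$
The SW distance (Rabin et al., 2011) suits this task because it can be computed by sorting and estimated at a dimension-free rate. Tran and Schreuder (2025, Theorem 5) proved that, when calibrated by permutations, it gives a test with the optimal separation rate. Most of their proof is spent bounding the random critical value.

In this paper, we prove their theorem by comparing the statistic with linear statistics from both sides. After permutation, it is *at most* an average of discrepancies on half-spaces. Before permutation, it is *at least* a sum of two sample means. Each comparison bounds an exponential moment, and the product of the two bounds controls the Type II error. No bounded-differences inequality, matching theorem or comparison of quantiles is needed.

Section 2 fixes notation, Section 3 discusses earlier work, and Section 4 recalls the test. Section 5 states the results and Section 6 concludes. The proofs are in the Supplementary Material.

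## 2 BACKGROUND

### 2.1 Problem setup

Let $\mu$ and $\nu$ be probability measures on the ball $B_D=\{x\in\mathbb R^d:\|x\|\le D\}$. We observe independent samples
$$Y_1,\dots,Y_n\overset{\text{i.i.d.}}{\sim}\mu,\qquad Z_1,\dots,Z_m\overset{\text{i.i.d.}}{\sim}\nu,\qquad n\le m,$$
with empirical measures $\widehat\mu_n$ and $\widehat\nu_m$. A test $\Delta\in\{0,1\}$ has *level* $\alpha$ if $\mathbb P(\Delta=1)\le\alpha$ whenever $\mu=\nu$. Its *power* at $(\mu,\nu)$ is $\mathbb P(\Delta=1)$. Both probabilities include the internal randomness of the test.

### 2.2 Sliced Wasserstein distance

Fix $p\ge1$. For measures $P,Q$ on a bounded interval, $\mathrm W_p^p(P,Q)$ is the minimum of $\int|u-v|^p\,d\gamma(u,v)$ over their couplings $\gamma$. Write $\Pi^\theta(x)=\langle\theta,x\rangle$, and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$.

**Definition 1 (SW distance).** With $w(\theta):=\mathrm W_p^p(\Pi^\theta_\#\mu,\Pi^\theta_\#\nu)$, set $\mathrm{SW}_p^p(\mu,\nu):=\int w\,d\sigma$.

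### 2.3 Minimax optimality

The *minimax separation* $\epsilon^\dagger_{n,m}$ is the infimum of those $\epsilon>0$ for which some level-$\alpha$ test has power at least $1-\beta$ at every pair on $B_D$ with $\mathrm{SW}_p^p(\mu,\nu)\ge\epsilon$.

## 3 RELATED WORK

**The original proof.** The only earlier proof we know is that of Tran and Schreuder (2025), and our comparisons refer to its arXiv version. It has four parts:

1. The permuted statistic is concentrated around its mean by a sensitivity estimate and a McDiarmid inequality for permutations (El-Yaniv and Pechyony, 2009).
2. That mean is bounded by passing from $\mathrm W_p^p$ to $\mathrm W_1$ and applying a matching bound of Bobkov and Ledoux (2021).
3. The resulting quantile bound is transferred to the Monte Carlo quantile by a lemma of Domingo-Enrich et al. (2023).
4. The observed statistic is handled by the inequalities of McDiarmid and Hoeffding.

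We keep the passage to $\mathrm W_1$ and the use of Hoeffding's bound for the directions.

**Power of permutation tests.** Kim et al. (2022) and Domingo-Enrich et al. (2025) give general methods based on bounding the permutation quantile. Maillard and Saumard (2026) treat integral probability metrics, including $\mathrm W_1$, through concentration of the exchangeable bootstrap. We borrow two devices from this literature. One is to apply Markov's inequality to the permutation $p$-value, as in Berrett et al. (2021). The other is the pairing and random-swap argument that Kim et al. (2022), following Dümbgen (1998), use for U-statistics. Tran and Schreuder note that this argument does not apply directly to the SW statistic. We apply it to one half-space at a time.

**Empirical optimal transport.** It is standard to bound $\mathrm W_1$ through distribution functions (Bobkov and Ledoux, 2019) and to insert population potentials into an empirical dual problem (see Chewi et al., 2024). Nietert et al. (2022), Tran and Nguyen (2026) and Tran (2026) bound the expected estimation error of sliced costs. Combined with Markov's inequality, such bounds give a polynomial dependence on the error probabilities, whereas the constant of Tran and Schreuder is logarithmic in them.

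The individual devices are therefore known. Our contribution is a combination of them that replaces the four parts above and keeps the logarithmic dependence.

## 4 PERMUTATION SW TEST

Let $N=n+m$ and $(X_1,\dots,X_N)=(Y_1,\dots,Y_n,Z_1,\dots,Z_m)$. For a permutation $\pi\in S_N$ and directions $\Theta=(\theta_1,\dots,\theta_L)$, put
$$\widehat\mu_n^\pi=\frac1n\sum_{i\le n}\delta_{X_{\pi(i)}},\qquad\widehat\nu_m^\pi=\frac1m\sum_{i>n}\delta_{X_{\pi(i)}},\qquad T^\pi=\frac1L\sum_{\ell=1}^L\mathrm W_p^p\big(\Pi^{\theta_\ell}_\#\widehat\mu_n^\pi,\Pi^{\theta_\ell}_\#\widehat\nu_m^\pi\big).$$
The observed statistic is $T:=T^{\mathrm{id}}$.

> **Algorithm 1** (Tran and Schreuder, 2025)
>
> 1. Draw $\theta_1,\dots,\theta_L\sim\sigma$ and uniform permutations $\pi_1,\dots,\pi_B$, independently of each other and of the data.
> 2. Let $\widehat c$ be the $\lceil(1-\alpha)(B+1)\rceil$-th smallest of $T^{\pi_1},\dots,T^{\pi_B},T$.
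> 3. Return $\Delta=\mathbf 1\{T>\widehat c\}$.

Set $\omega=\lfloor\alpha(B+1)\rfloor$. The rank in Step 2 equals $B+1-\omega$, so the test rejects exactly when at least $B+1-\omega$ of the $T^{\pi_b}$ are strictly smaller than $T$. Thus, with or without ties,
$$\Delta=0\iff\#\{b\le B:T^{\pi_b}\ge T\}\ge\omega.\tag{1}$$

## 5 THEORETICAL ANALYSIS

Throughout, we use the normalized separation
$$s:=\frac{\mathrm{SW}_p^p(\mu,\nu)}{(2D)^p}\in[0,1].$$

### 5.1 Level of the test

Validity is classical (see Hemerik and Goeman, 2018) and plays no role in the power analysis.

**Theorem 2 (Type I error).** *For every $\alpha\in(0,1)$, Algorithm 1 has level $\alpha$.*

### 5.2 Power of the test

The following is the main theorem of Tran and Schreuder, under the same hypotheses and with a constant that does not depend on $B$.

**Theorem 3 (Power).** *Suppose $\frac1{B+1}\le\alpha<1$. Then Algorithm 1 satisfies*
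$$\mathbb P(\Delta=0)\le\frac4\alpha\exp\left(-\frac{s^2}{3/n+1/(2L)}\right).\tag{2}$$
*In particular, for $\beta\in(0,1)$, its power is at least $1-\beta$ whenever*
$$\mathrm{SW}_p^p(\mu,\nu)\ge\frac{C}{\sqrt{L\wedge n}},\qquad C=(2D)^p\sqrt{\frac72\log\frac4{\alpha\beta}}.$$

The two lemmas behind Theorem 3 also recover the numerical constants of the original proof. With $M:=2e\,\alpha^{-1}(2/\beta)^{1/\omega}$, that proof ends with the sufficient condition
$$s\ge\sqrt{\frac{8\log M}{3n}}+2^p\sqrt{\frac2n}+\sqrt{\frac{\log(8/\beta)}{n}}+\sqrt{\frac{\log(8/\beta)}{2L}}.\tag{3}$$

**Proposition 4 (Explicit constants).** *For $\alpha,\beta$ as in Theorem 3, the power is at least $1-\beta$ whenever*
$$s\ge\sqrt{\frac{2\log(2M)}n}+\sqrt{\Big(\frac1n+\frac1{2L}\Big)\log\frac2\beta}.\tag{4}$$
*Moreover, (3) implies (4) for all values of the parameters.*

Changing one line in the proof of Theorem 3 improves the dependence on $L$ from $L^{-1/2}$ to $L^{-1}$.

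**Proposition 5 (Fewer projections).** *For $\alpha,\beta$ as in Theorem 3 and $A=\log\frac4{\alpha\beta}$, the power is at least $1-\beta$ whenever*
$$s\ge\sqrt{\frac{3A}n}+\frac{2A}L.$$

### 5.3 Minimax optimality

For completeness, we include a matching lower bound. It uses the two-point construction of Tran and Schreuder, which they adapt from Kim and Schrab (2023).

**Proposition 6.** *If $\alpha+\beta<1$ and $\kappa_{d,p}:=\int|\langle\theta,e_1\rangle|^p\,d\sigma(\theta)$, then*
$$\epsilon_{n,m}^\dagger\ge(2D)^p\,\kappa_{d,p}\,\frac{1-\alpha-\beta}{2\sqrt n}.$$

In any fixed dimension, Algorithm 1 therefore attains the minimax rate $n^{-1/2}$ as soon as $L\ge\sqrt n$. To reach this rate through (3), one needs $L$ of order $n$.

## 6 CONCLUSION

The power of the permutation SW test follows from two one-sided comparisons with linear statistics. They give an exponential Type II error bound for every admissible number of permutations, and they reduce the number of projections that the theory requires. We do not address whether the term $1/L$ in Proposition 5 can be improved.

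## References

- Berrett, T. B., Kontoyiannis, I., and Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.
- Bobkov, S., and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.* 261.
- Bobkov, S., and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* 31.
- Chewi, S., Niles-Weed, J., and Rigollet, P. (2024). Statistical optimal transport. arXiv:2407.18163.
- Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). Compress then test: Powerful kernel testing in near-linear time. *AISTATS*, PMLR 206.
- Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2025). Cheap permutation testing. arXiv:2502.07672.
- Dümbgen, L. (1998). Symmetrization and decoupling of combinatorial random elements. *Statist. Probab. Lett.* 39.
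- El-Yaniv, R., and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *J. Artif. Intell. Res.* 35.
- Hemerik, J., and Goeman, J. (2018). Exact testing with random permutations. *Test* 27.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.
- Kim, I., and Schrab, A. (2023). Differentially private permutation tests: Applications to kernel methods. arXiv:2310.19043.
- Maillard, G., and Saumard, A. (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
- Nietert, S., Sadhu, R., Goldfeld, Z., and Kato, K. (2022). Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS* 35.
- Rabin, J., Peyré, G., Delon, J., and Bernot, M. (2011). Wasserstein barycenter and its application to texture mixing. *SSVM*.
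- Santambrogio, F. (2015). *Optimal Transport for Applied Mathematicians*. Birkhäuser.
- Tran, B. T. (2026). Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740.
- Tran, B. T., and Nguyen, K. (2026). Sliced Orlicz-Wasserstein. arXiv:2609.32847.
- Tran, B. T., and Schreuder, N. (2025). Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498. Published in *AISTATS 2026*, PMLR 300:1927–1935.

---

# Supplementary Material

## OVERVIEW

Section A recalls three textbook facts. The proof of Theorem 3 consists of Lemma 10, Lemma 11 and Section D.2. The rest of Section D and Section E prove the complementary statements.

**Normalization.** Dividing the data by $2D$ divides every statistic by $(2D)^p$ and changes neither $\Delta$ nor $s$. We therefore assume $D=1/2$. Then $s=\mathrm{SW}_p^p(\mu,\nu)$, and all projections lie in the interval $I=[-\frac12,\frac12]$ of length one.

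## A SOME CLASSICAL FACTS

**Lemma 7 (Hoeffding, 1963).** *Let $\overline V$ be the mean of $k$ independent copies of a random variable $V$ with values in an interval of length one. Then, for all $\lambda\in\mathbb R$,*
$$\mathbb E e^{-\lambda\overline V}\le\exp\Big(-\lambda\,\mathbb EV+\frac{\lambda^2}{8k}\Big).$$

In the next two statements, $P$ and $Q$ are probability measures on $I$.

**Lemma 8 (Santambrogio, 2015, Proposition 2.17).** *If $F_P,F_Q$ are the distribution functions of $P,Q$, then $\mathrm W_1(P,Q)=\int_I|F_P(t)-F_Q(t)|\,dt$.*

**Lemma 9 (Kantorovich duality; Santambrogio, 2015, Proposition 1.11 and Theorem 1.39).** *There are continuous functions $f,g$ on $I$ such that $\mathrm W_p^p(P,Q)=\int f\,dP+\int g\,dQ$ and*
$$f(u)=\min_{v\in I}\{|u-v|^p-g(v)\},\qquad g(v)=\min_{u\in I}\{|u-v|^p-f(u)\}.$$

These formulas give $f(u)+g(v)\le|u-v|^p$. Since $0\le|u-v|^p\le1$, they also give $-\max g\le f\le1-\max g$, and symmetrically for $g$. So each potential takes values in an interval of length one.

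## B THE PERMUTED SLICED WASSERSTEIN STATISTIC

**Lemma 10.** *Fix the data and the directions, and let $\pi$ be uniform on $S_N$. For all $\lambda\ge0$,*
$$\mathbb E_\pi e^{\lambda T^\pi}\le2e^{\lambda^2/(2n)}.$$

**Proof.** For a half-space $H$, write $\xi(H)=\widehat\mu_n^\pi(H)-\widehat\nu_m^\pi(H)$. Let $H_{\ell,t}=\{x:\langle\theta_\ell,x\rangle\le t\}$. On $I$ we have $|u-v|^p\le|u-v|$, hence $\mathrm W_p^p\le\mathrm W_1$, and Lemma 8 gives
$$T^\pi\le\frac1L\sum_{\ell=1}^L\int_I|\xi(H_{\ell,t})|\,dt.$$
The right side is an average over $(\ell,t)$. By Jensen's inequality,
$$\mathbb E_\pi e^{\lambda T^\pi}\le\sup_H\mathbb E_\pi e^{\lambda|\xi(H)|}\le\sup_H\big(\mathbb E_\pi e^{\lambda\xi(H)}+\mathbb E_\pi e^{-\lambda\xi(H)}\big).$$

Fix $H$. Since $n\le m$, we can define
$$a_i=\mathbf 1_H(X_{\pi(i)})-\mathbf 1_H(X_{\pi(n+i)})\in\{-1,0,1\},\qquad i=1,\dots,n.$$
Given $\pi(1),\dots,\pi(n)$, each $\pi(n+i)$ is uniform on the $m$ remaining indices. Hence
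$$\xi(H)=\mathbb E_\pi\Big[\frac1n\sum_{i=1}^na_i\,\Big|\,\pi(1),\dots,\pi(n)\Big].$$
Swapping $\pi(i)$ and $\pi(n+i)$ preserves the law of $\pi$ and changes the sign of $a_i$ alone. So $(a_i)_{i\le n}$ has the same law as $(\varepsilon_ia_i)_{i\le n}$, where the $\varepsilon_i$ are i.i.d. uniform signs independent of $\pi$. Applying conditional Jensen and then averaging over the signs, we get
$$\mathbb E_\pi e^{\pm\lambda\xi(H)}\le\mathbb E_\pi e^{\pm\frac\lambda n\sum_ia_i}=\mathbb E_\pi\prod_{i=1}^n\cosh\frac{\lambda a_i}n\le e^{\lambda^2/(2n)},$$
because $\cosh x\le e^{x^2/2}$. ∎

## C THE OBSERVED SLICED WASSERSTEIN STATISTIC

**Lemma 11.** *For all $\lambda\ge0$,*
$$\mathbb Ee^{-\lambda T}\le\exp\Big(-\lambda s+\frac{\lambda^2}{4n}+\frac{\lambda^2}{8L}\Big).$$

**Proof.** Fix $\Theta$. Let $f_\ell,g_\ell$ be the potentials of Lemma 9 for the *population* pair $(\Pi^{\theta_\ell}_\#\mu,\Pi^{\theta_\ell}_\#\nu)$, and set
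$$\bar f(x)=\frac1L\sum_{\ell=1}^Lf_\ell(\langle\theta_\ell,x\rangle),\qquad\bar g(x)=\frac1L\sum_{\ell=1}^Lg_\ell(\langle\theta_\ell,x\rangle).$$
These functions do not depend on the data, and each takes values in an interval of length one. Integrate $f_\ell(u)+g_\ell(v)\le|u-v|^p$ against an optimal coupling of the projected *empirical* measures, and average over $\ell$. This yields
$$T\ge\frac1n\sum_{i=1}^n\bar f(Y_i)+\frac1m\sum_{j=1}^m\bar g(Z_j).$$
The two sample means are independent. By the choice of the potentials, their expectations add up to $\bar w:=\frac1L\sum_\ell w(\theta_\ell)$. Lemma 7 and $m\ge n$ therefore give
$$\mathbb E\big[e^{-\lambda T}\mid\Theta\big]\le e^{-\lambda\bar w}\,e^{\lambda^2/(4n)}.\tag{5}$$
The potentials no longer appear in (5), so they need not be chosen measurably in $\Theta$. Finally, the $w(\theta_\ell)$ are i.i.d. in $[0,1]$ with mean $s$, so Lemma 7 gives
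$$\mathbb Ee^{-\lambda\bar w}\le\exp\Big(-\lambda s+\frac{\lambda^2}{8L}\Big).\tag{6}$$
Taking expectations in (5) completes the proof. ∎

**Remark 12.** At the corresponding step, the arXiv version of Tran and Schreuder (2025) applies McDiarmid's inequality to deviations from $\mathrm{SW}_p^p(\mu,\nu)$. That inequality is centered at the mean of the plug-in estimator, which is biased, so a further argument is needed there. Lemma 11 avoids this issue because its linear lower bound is unbiased.

## D LEVEL AND POWER GUARANTEES

### D.1 Proof of Theorem 2

Under $\mathcal H_0$, the pooled sample keeps its law if we first shuffle it by an independent uniform permutation $\tau$. The permutations $\tau\pi_1,\dots,\tau\pi_B,\tau$ are i.i.d. uniform, so $(T^{\pi_1},\dots,T^{\pi_B},T)$ is exchangeable.

Call an entry of this vector *extreme* if at most $\omega$ entries, itself included, are at least as large. Considering the smallest extreme entry shows that there are at most $\omega$ of them. By (1), $\Delta=1$ exactly when $T$ is extreme. This has probability at most $\omega/(B+1)\le\alpha$. ∎

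### D.2 Proof of Theorem 3

Since $\alpha(B+1)\ge1$, we have $\omega\ge\alpha(B+1)/2$, and so $B/\omega\le2/\alpha$. Put $\rho=3/n+1/(2L)$. Apply Markov's inequality to the count in (1), and then use Lemmas 10 and 11. For every $\lambda\ge0$,
$$\mathbb P(\Delta=0)\le\frac B\omega\,\mathbb P(T^{\pi_1}\ge T)\le\frac2\alpha\,\mathbb E\Big[e^{-\lambda T}\,\mathbb E_\pi e^{\lambda T^\pi}\Big]\le\frac4\alpha\exp\Big(-\lambda s+\frac{\lambda^2\rho}4\Big).$$
The choice $\lambda=2s/\rho$ gives (2). The second assertion follows because $\rho\le\frac7{2(L\wedge n)}$. ∎

### D.3 Proof of Proposition 4

Denote the first and second terms on the right of (4) by $u$ and $r$. Chernoff's bound, applied with Lemmas 10 and 11, gives
$$\mathbb P_\pi(T^\pi\ge u)\le2e^{-nu^2/2}=\frac1M,\qquad\mathbb P(T<u)\le\mathbb P(T<s-r)\le\exp\Big(-\frac{r^2}{1/n+1/(2L)}\Big)=\frac\beta2.$$
If $\Delta=0$ and $T\ge u$, then by (1) at least $\omega$ of the $T^{\pi_b}$ are at least $u$. These statistics are independent given the data and the directions. A union bound over sets of $\omega$ indices (compare Domingo-Enrich et al., 2023, Lemma 6) bounds the probability of this event by
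$$\binom B\omega M^{-\omega}\le\Big(\frac{eB}{\omega M}\Big)^\omega\le\Big(\frac{2e}{\alpha M}\Big)^\omega=\frac\beta2.$$
Hence $\mathbb P(\Delta=0)\le\beta$.

Finally, $u\le\sqrt{2\log(M)/n}+\sqrt{2\log(2)/n}$, which is at most the sum of the first two terms of (3). In the same way, $r$ is at most the sum of the last two. So (3) implies (4). ∎

### D.4 Proof of Proposition 5

We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $w^2\le w$. Thus (6) can be replaced by
$$\mathbb Ee^{-\lambda\bar w}\le\Big(1-\frac{\lambda s}L+\frac{\lambda^2s}{2L^2}\Big)^L\le\exp\Big(-\lambda s+\frac{\lambda^2s}{2L}\Big).$$
Section D.2 then applies with $\rho=3/n+2s/L$ and gives $\mathbb P(\Delta=0)\le\frac4\alpha e^{-s^2/\rho}$. The assumption on $s$ implies
$$s^2\ge s\sqrt{\frac{3A}n}+\frac{2As}L\ge\frac{3A}n+\frac{2As}L=A\rho.$$
Therefore $\mathbb P(\Delta=0)\le\frac4\alpha e^{-A}=\beta$. ∎

## E LOWER BOUND

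**Proof of Proposition 6.** Let $h=(1-\alpha-\beta)/(2\sqrt n)$ and $x=e_1/2$. Take
$$\nu=\tfrac12\delta_x+\tfrac12\delta_{-x},\qquad\mu=(\tfrac12+h)\delta_x+(\tfrac12-h)\delta_{-x}.$$
In direction $\theta$, the optimal coupling moves mass $h$ over the distance $|\langle\theta,e_1\rangle|$. Hence $\mathrm{SW}_p^p(\mu,\nu)=h\kappa_{d,p}$.

Moreover, $D_{\mathrm{KL}}(\mu\|\nu)\le\chi^2(\mu\|\nu)=4h^2$. Pinsker's inequality $d_{\mathrm{TV}}\le\sqrt{D_{\mathrm{KL}}/2}$ then gives
$$d_{\mathrm{TV}}\big(\mu^{\otimes n}\otimes\nu^{\otimes m},\,\nu^{\otimes N}\big)\le h\sqrt{2n}<1-\alpha-\beta.$$
So every level-$\alpha$ test has power less than $1-\beta$ at $(\mu,\nu)$. Undoing the normalization gives the stated bound. ∎
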